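# The Exact Training-Error Exponent of Deep Generative Networks with Too Few Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balestriero, Paris and Baraniuk (2020) state that the optimal training error $E_N^*$ of a piecewise affine generator grows with the sample size $N$ when its latent dimension $S$ is below the data dimension $d$. We determine this growth. Consider a wide and deep generator with $L$ hidden layers, width $W$, $P$ parameters and effective depth $\bar L$, and data on a linear manifold. The error is zero until $N=(1+o(1))P/(d-S)$. Past that threshold,
$$\log\frac1{E_N^*}=(1+o(1))\,\frac{SLN+\bar LP}{(d-S)N-P}\,\log W .$$
The result covers unequal layer widths and the ReLU, leaky ReLU and absolute value nonlinearities. On a curved manifold in $\mathbb R^D$, the exponent lies between the values given by this formula for $d$ and for $D$. Both extremes occur, so the intrinsic dimension does not determine the training error.

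## 1. Introduction

Deep generative networks (DGNs), such as GAN generators (Goodfellow et al., 2014) and VAE decoders (Kingma & Welling, 2014), produce a set whose dimension is at most that of their latent space. If the data have higher dimension, this set must fold in order to pass near the training samples. Theorem 1 of Balestriero et al. (2020) expresses the cost qualitatively: for every $N$ there is an $N'>N$ with $E^*_{N'}>E^*_N$. Their argument treats a linear manifold. It says neither when the error leaves zero nor how large it becomes.

Other work describes the two ends of this curve. For small samples, Yang et al. (2022) represent any polygonal curve in $\mathbb R^d$ with about $W^2L/(12d)$ vertices, which gives zero error up to $N\approx P/(12d)$. In the population limit, Bailey & Telgarsky (2018) bound the Wasserstein error for the uniform law on a cube from below, with exponent $SL/(d-S)$ in the width. Their space-filling construction matches this exponent, up to rounding, when $S$ divides $d$. Wang et al. (2025) study space filling on manifolds. Memorization results (Yun et al., 2019; Vardi et al., 2022; Yang & Yang, 2026) concern prescribed inputs and are sharp up to constant or logarithmic factors. A generator, in contrast, chooses its inputs. To our knowledge, neither the sharp threshold nor the error between these two ends was known. We make three contributions.

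**[C1]** We obtain the exact exponent of $E_N^*$ at every ratio $N/P$, and the sharp threshold for zero error (Section 3.1). We deduce the effects of the width profile and of curvature (Sections 3.2 and 3.3).

**[C2]** We prove a non-asymptotic lower bound on $E_N^*$ for arbitrary widths, depths and data manifolds, with no restriction on the weights (Section 4).

**[C3]** We construct generators that match it (Section 5). The main new ingredient is a linear code that lets a group of samples share real weights while each sample makes full use of its own latent vector.

## 2. Background

**Deep Generative Networks.** Fix $\alpha\ne1$, and let $\sigma(u)=u$ for $u\ge0$ and $\sigma(u)=\alpha u$ for $u<0$. A DGN $G_\Theta:\mathbb R^S\to\mathbb R^D$, with $1\le S<D$, has $L$ fully connected hidden layers with nonlinearity $\sigma$ and widths $D_1,\dots,D_L$, followed by an affine output layer. Set $D_0=S$ and $D_{L+1}=D$. Let $W$ and $W_{\min}$ be the largest and smallest hidden widths.

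Layer $\ell$ has $\pi_\ell=D_\ell(D_{\ell-1}+1)$ parameters. Put $P_\ell=\pi_1+\dots+\pi_\ell$ and $P=P_{L+1}$. Following Bartlett et al. (2019), define the *effective depth*
$$\bar L=\frac1P\sum_{\ell=1}^LP_\ell=\frac1P\sum_{\ell=1}^L(L-\ell+1)\pi_\ell .$$

**Training Error.** The samples $x_1,\dots,x_N$ lie in the closed unit ball $\mathbb B\subset\mathbb R^D$. The error studied by Balestriero et al. (2020) is
$$E_N^*=\inf_\Theta\frac1N\sum_{n=1}^N\inf_{z\in\mathbb R^S}\|G_\Theta(z)-x_n\| ,$$
with the Euclidean norm and arbitrary real weights. It is a Lipschitz function of the samples. We write $d$ for the data dimension, which they call $S^*$.

**Sign Patterns.** Our only external tool is Warren's (1968) bound, in the form of Anthony & Bartlett (1999, Theorem 8.3). If $f_1,\dots,f_s$ are polynomials of degree at most $\delta$ in $k\le s$ variables, with $\delta\ge1$, then the vector $(\mathbf 1[f_i>0])_i$ takes at most $2(2es\delta/k)^k$ values. Repeating polynomials when $s<k$, we get for all $s,k\ge1$ the bound
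$$\big(4e\delta\max(1,s/k)\big)^k .\tag{1}$$

## 3. The Training Error of a DGN

### 3.1. The Exact Exponent

Throughout, $S,d,D,\alpha$ are fixed and the network grows.

**Definition 1.** A sequence of architectures is **wide and deep** if
$$W\to\infty,\qquad \log W_{\min}\sim\log W,\qquad \log L=o(\log W),\qquad \max_\ell\pi_\ell=o(P).$$

The last condition forces $L\to\infty$. For constant width, the definition says that $L\to\infty$ and $L=W^{o(1)}$.

Suppose that $\bar L/L\to\theta$. For $k>S$ and $t\in[0,\infty)$ define
$$\gamma_k(t)=\begin{cases}\infty,&(k-S)t\le1,\\[1mm] \dfrac{St+\theta}{(k-S)t-1},&(k-S)t>1,\end{cases}\qquad\text{and}\qquad\gamma_k(\infty)=\frac S{k-S}.$$
Define the exponent $\Gamma\in[0,\infty]$ by $E_N^*=W^{-L\Gamma}$.

**Theorem 1.** *Take a wide and deep sequence with $\bar L/L\to\theta$, and sample sizes with $N/P\to t\in[0,\infty]$. Let $\mathcal M\subset\mathbb B$ be a compact subset of a $d$-dimensional $C^1$ submanifold. Draw the samples independently from a fixed bounded density on $\mathcal M$.*

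1. *Suppose $d>S$ and $\mathcal M$ lies in a $d$-dimensional affine subspace. Then $\Gamma\to\gamma_d(t)$ in probability. If $(d-S)t<1$, then eventually $E_N^*=0$ for every sample.*
2. *For any $\mathcal M$ with $d>S$, we have $\Pr(\Gamma>c)\to1$ for every $c<\gamma_D(t)$, and $\Pr(\Gamma<c)\to1$ for every $c>\gamma_d(t)$.*
3. *For all integers $1\le d<D$ and $\nu\ge1$, there are a $C^\nu$ manifold $\mathcal M$ of dimension $d$ and a bounded density on it such that $\Gamma\to\gamma_D(t)$ in probability along every such sequence with $t<\infty$.*

(Proof in Appendix A.4.)

The formula has an informal reading as a budget. Describing the samples to accuracy $\epsilon$ takes $dN\log(1/\epsilon)$ units of information. Each of the $SN+P$ free real numbers supplies $\log(1/\epsilon)$ units, and a further $\log W$ for each nonlinear layer that it passes through. The theorem says that, to leading order, no more is available and all of it can be used.

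### 3.2. Application: Sample Size and Architecture

Consider a linear manifold and put $q=d-S$. We draw four consequences.

First, the threshold is sharp. For every $\delta>0$, the error eventually vanishes for $N\le(1-\delta)P/q$. By Theorem 2 below, it is almost surely positive for every $N>P/q$.

Second, the increase with $N$ is now quantified. Above the threshold,
$$\gamma_d(t)=\frac Sq+\frac{\theta+S/q}{qt-1}$$
is strictly decreasing. If $N/P\to t$ and $N'/P\to t'$ with $1/q<t<t'$, then in probability
$$E^*_{N'}/E^*_N=W^{(\gamma_d(t)-\gamma_d(t')+o(1))L}.$$

Third, the location of the parameters changes the exponent but leaves the threshold unchanged. Constant width gives $\theta=1/2$. Linearly increasing widths $D_\ell=\ell w$ give $\theta=1/4$, and the same widths in reverse order give $\theta=3/4$. Thus the effective depth, which Bartlett et al. (2019) introduced in an upper bound on VC dimension, is exactly the right quantity for this problem.

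Fourth, hidden bottlenecks, which Balestriero et al. also allow, reduce to our setting. Suppose $D_\ell\le\min(D_0,\dots,D_{\ell-1})$. Then $E_N^*$ equals the error of the network formed by the later layers, with latent dimension $D_\ell$. Indeed, the range of that network contains the range of the original. Conversely, the first $\ell$ layers can transmit any finite set of $D_\ell$-dimensional vectors, up to a shift that the next bias removes.

### 3.3. Application: Curved Manifolds

Parts 1 and 3 show that both bounds in part 2 are attained. Two manifolds of the same dimension can therefore have thresholds $P/(d-S)$ and $P/(D-S)$. Part 3 also permits $d\le S$: at sample sizes proportional to $P$, a $C^\nu$ curve can be as hard to fit as a solid ball. We do not determine the exponent of a prescribed curved manifold, such as a sphere.

## 4. A Lower Bound for Every Architecture

We treat the latent vectors as extra parameters and count sign patterns layer by layer, following Bartlett et al. (1998; 2019). The data enter only through the mass of small balls.

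**Theorem 2.** *Let $\mu$ be a finite measure on $\mathbb B$ that gives mass at most $Br^d$ to every ball of radius $r>0$, where $B\ge1$. Suppose $(d-S)N>P$. Then for every $0<\epsilon\le1$,*
$$\mu^{\otimes N}\{E_N^*<\epsilon\}\le(22LW)^{SLN+\bar LP}\,(C_0BL^d)^N\,\epsilon^{(d-S)N-P},$$
*where $C_0=(100D)^d\,d!\,e^{1+\sqrt D}$.* (Proof in Appendix A.1.)

In particular, outside a set of measure at most $e^{-(D+1)N}$,
$$\log\frac1{E_N^*}\le\frac{(SLN+\bar LP)\log(22LW)+N\log(C_0BL^d)+(D+1)N}{(d-S)N-P}.\tag{2}$$

## 5. A Matching Generator

### 5.1. Sharing Real Numbers Between Samples

A network can split a real number into several base-$b$ digits and a real remainder. This is the bit extraction method of Bartlett et al. (1998; 2019). We apply it to both weights and latent coordinates.

Above the threshold there are fewer remainders than data coordinates. Spending each remainder on one coordinate would fit that coordinate exactly, but would leave the errors in the other coordinates unchanged. The following code spreads the benefit over a group of $m$ samples. It has to respect the fact that each sample sees only its own latent digits. The allocation in its proof is a form of McNaughton's (1959) wrap-around scheduling rule.

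**Lemma 1.** *Let $m,q,p\ge1$, $h_0,h_1\ge0$ and $b\ge2$ be integers. There are affine maps $F_0,\dots,F_{m-1}$ with the following property. For all $y_0,\dots,y_{m-1}\in[-1,1]^q$ there exist a shared vector $\rho\in\mathbb R^p$, shared digits $\zeta\in\{0,\dots,b-1\}^{h_0}$ and private digits $\zeta_r\in\{0,\dots,b-1\}^{h_1}$ such that, for every $r$,*
$$\|y_r-F_r(\rho,\zeta,\zeta_r)\|_\infty\le\Delta:=\begin{cases}0,&mq\le p,\\[1mm] \left(\dfrac{2p+1}b\right)^{\left\lfloor\frac{mh_1+h_0}{mq-p}\right\rfloor},&mq>p.\end{cases}\tag{3}$$
(Proof in Appendix A.2.)

### 5.2. Implementing the Code

We divide the samples into $M^2$ groups. As in Yun et al. (2019), data are stored in a weight matrix and addressed by two indices. Here almost every weight must store one number, even when the widths are unequal.

**Theorem 3.** *Let $x_1,\dots,x_N\in\mathbb B$ be arbitrary points of a $d$-dimensional affine subspace, with $q=d-S\ge1$.*

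*(a) Let $L\ge9$. Let $M,m,a_1,\dots,a_{L-1}$ be positive integers, let $A=\max_\ell a_\ell$, and let $b$ be a power of two. Suppose*
$$N\le mM^2,\qquad b\ge\max(L,A^2),\qquad b^3\ge8mM^2,$$
$$D_\ell\ge a_\ell M+20SLA^2b\quad(1\le\ell<L),\qquad D_L\ge2md .$$
*Then $E_N^*\le\sqrt q\,\Delta$, where $\Delta$ is given by (3) with*
$$p=\sum_{\ell=8}^{L-1}a_{\ell-1}a_\ell,\qquad h_0=\sum_{\ell=8}^{L-1}(L-1-\ell)a_{\ell-1}a_\ell,\qquad h_1=S(L-1)-3 .$$

*(b) If $b\ge2$ is an integer and $W_{\min}\ge S(2b+L)$, then $E_N^*\le\sqrt q\,b^{-\lfloor SL/q\rfloor}$ for every $N$.*

(Proof in Appendix A.3.)

Part (b) is a version of the space-filling construction of Bailey & Telgarsky (2018). We need it only at the endpoint $t=\infty$.

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 2

Regard $\Theta,z_1,\dots,z_N$ as variables. Their *code* records, for every sample and hidden unit, whether the pre-activation is positive.

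**Counting codes.** Fix the code in the layers before $\ell$. The $ND_\ell$ pre-activations of layer $\ell$ are then polynomials of degree at most $\ell+1$ in $P_\ell+SN\ge N$ variables. By (1), they have at most
$$(4e(\ell+1)W)^{P_\ell+SN}\le(22LW)^{P_\ell+SN}$$
sign patterns. Multiplying over $\ell$ gives at most $(22LW)^{SLN+\bar LP}$ codes.

**Counting rounded outputs.** The grid $\epsilon\mathbb Z\cap[-1,1]$ has at most $3/\epsilon$ points. Let $Q(v)$ be the largest grid point not exceeding $v$, or the smallest grid point if there is none. Then
$$|x-Q(v)|\le|x-v|+\epsilon\qquad(x\in[-1,1],\ v\in\mathbb R).\tag{4}$$
For a fixed code, the $ND$ output coordinates are polynomials of degree at most $L+2$ in $P+SN$ variables. Their rounded values are determined by the signs of at most $3ND/\epsilon$ such polynomials. By (1), each code yields at most $(100DL/\epsilon)^{P+SN}$ rounded arrays. Hence the set $\mathcal Y$ of all arrays $(Q(G_\Theta(z_n)))_{n\le N}$, which does not depend on the data, satisfies
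$$|\mathcal Y|\le(22LW)^{SLN+\bar LP}(100DL/\epsilon)^{P+SN}.$$

**Union bound.** If $E_N^*<\epsilon$, then by (4) some $y\in\mathcal Y$ satisfies $\sum_n\|x_n-y_n\|\le(1+\sqrt D)N\epsilon$. For any point $y_n$,
$$\int e^{-\|x-y_n\|/\epsilon}\,d\mu(x)=\int_0^\infty e^{-s}\mu\{\|x-y_n\|\le s\epsilon\}\,ds\le B\,d!\,\epsilon^d .$$
By Markov's inequality, each $y$ accounts for a set of samples of measure at most $(e^{1+\sqrt D}B\,d!\,\epsilon^d)^N$. Sum over $\mathcal Y$, and use $P+SN<dN$ to bound $(100DL)^{P+SN}$ by $(100DL)^{dN}$. ∎

### A.2. Proof of Lemma 1

If $mq\le p$, store all coordinates in $\rho$. Assume $mq>p$, and put
$$K=\left\lfloor\frac{mh_1+h_0}{mq-p}\right\rfloor,\qquad\lambda=\frac{2p+1}b .$$
If $K=0$, take $F_r=0$. Otherwise concatenate the $y_r$ into $y\in[-1,1]^{mq}$.

**The mixing matrix.** For $0\le c<mq$ and $0\le i<p$, let
$$I_c=\Big[\frac c{mq},\frac{c+1}{mq}\Big),\qquad J_i=\Big[\frac ip,\frac{i+1}p\Big),\qquad U_{ci}=\mathbf 1[I_c\cap J_i\ne\emptyset].$$
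Each $I_c$ meets one $J_i$ or two adjacent ones. Thus $\|U\|_\infty\le2$, where the norm is the largest absolute row sum.

For each *level* $0\le k<K$, place a *mark* at $(i+k/K)/p$ in each $J_i$. Let $I_{c(i,k)}$ be the interval containing that mark. Marks of one level are at least $1/p>1/(mq)$ apart, so $C_k=\{c(i,k):0\le i<p\}$ has $p$ elements.

Let $U_k$ be the square matrix whose row $i$ is row $c(i,k)$ of $U$. Then $U_k=I+T$, where row $i$ of $T$ is zero or has a single $1$ in position $i\pm1$. The entries $T_{i,i+1}$ and $T_{i+1,i}$ cannot both equal $1$, since at most one $I_c$ meets both $J_i$ and $J_{i+1}$. Every walk in the directed graph of $T$ is therefore monotone, and $T^p=0$. Since $\|T\|_\infty\le1$,
$$U_k^{-1}=\sum_{j<p}(-T)^j,\qquad\|U_k^{-1}\|_\infty\le p .$$

**Successive refinement.** Start with $v_0=y$. Given $v_k$ with $\|v_k\|_\infty\le\lambda^k$, choose $\rho_k$ so that $v_k-U\rho_k$ vanishes on $C_k$. Then $\|\rho_k\|_\infty\le p\lambda^k$ and $\|v_k-U\rho_k\|_\infty\le(2p+1)\lambda^k$.

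Let $w_k$ vanish on $C_k$. In each other coordinate, let it be the nearest approximation to $v_k-U\rho_k$ among the numbers
$$(2p+1)\lambda^k\Big(\frac{2j+1}b-1\Big),\qquad j=0,\dots,b-1 .$$
Each such coordinate is an affine function of one digit $j$. The residual $v_{k+1}=v_k-U\rho_k-w_k$ has norm at most $\lambda^{k+1}$. With $\rho=\sum_k\rho_k$, we obtain
$$\Big\|y-U\rho-\sum_{k<K}w_k\Big\|_\infty\le\lambda^K .\tag{5}$$

**Allocating the digits.** Over all levels, the marks are exactly the points $j/(pK)$ with $0\le j<pK$. The coordinates of sample $r$ correspond to $[r/m,(r+1)/m)$, which contains $\lfloor pK/m\rfloor$ or $\lceil pK/m\rceil$ marks. The number $n_r$ of digits needed by sample $r$ is $qK$ minus this count.

The integers $n_r$ thus differ by at most one, and $\sum_rn_r=K(mq-p)\le mh_1+h_0$. Either all $n_r\le h_1$ or all $n_r\ge h_1$. In both cases $\sum_r(n_r-h_1)_+\le h_0$.

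Put the first $\min(n_r,h_1)$ digits of sample $r$ in $\zeta_r$, and the rest in $\zeta$. This allocation does not depend on $y$. Block $r$ of $U\rho+\sum_kw_k$ is then a fixed affine function $F_r(\rho,\zeta,\zeta_r)$, and (5) proves the lemma. ∎

### A.3. Proof of Theorem 3

Choose orthonormal coordinates on the affine subspace, centered at its point nearest the origin. The data then lie in $[-1,1]^d$, and the output layer can absorb the embedding into $\mathbb R^D$. We reproduce the first $S$ coordinates of every sample exactly and approximate the other $q$.

**Elementary operations.** We fix the finitely many latent vectors before building the network. Call a function of the sample *available after layer $\ell$* if, on those latent vectors, it equals an affine function of the output of layer $\ell$. The input counts as layer $0$. One layer can perform the following operations on available quantities.

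- *Carry* $u$, with one unit: $u=\sigma(u+C)-C$ for large $C$.
- *Rectify* $u$, with two units, one of which carries $u$: $u_+=(\sigma(u)-\alpha u)/(1-\alpha)$.
- Take a *digit step* on $v\in[0,1)$, with at most $2b$ units. This makes $bv-\lfloor bv\rfloor$ and every function of $\lfloor bv\rfloor$ available.

For the last operation, note that $v$ takes finitely many values. Hence, for small $\delta>0$ and $c=1,\dots,b-1$,
$$\mathbf 1[bv\ge c]=\big((bv-c)/\delta+1\big)_+-\big((bv-c)/\delta\big)_+ .$$
These $2(b-1)$ rectifications share one carried copy of $v$, and any function of $\lfloor bv\rfloor$ is affine in the indicators.

For digits $c_1,\dots,c_k$ and a *tail* $u\in[0,1)$, write
$$\langle c_1,\dots,c_k;u\rangle=\sum_{j=1}^kc_jb^{-j}+ub^{-k}\in[0,1).$$
Then $k$ successive digit steps recover all the digits and the tail exactly.

Finally, let $\operatorname{Ham}$ denote the Hamming distance between binary expansions. For a fixed integer $k$, the quantity $\operatorname{Ham}(k,i)$ is affine in the bits of $i$.

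**Proof of (b).** Let each latent coordinate have $L$ digits and a tail. The tails hold the first $S$ data coordinates, rescaled by $x\mapsto(x+2)/4$. Assign $K=\lfloor SL/q\rfloor$ digits to each remaining coordinate. They specify one of $b^K$ equal subintervals of $[-1,1]$ that contains it. The midpoint of this subinterval is affine in the digits and is within $b^{-K}$ of the coordinate. Each layer takes $S$ digit steps and carries at most $SL$ digits, so $S(2b+L)$ units suffice.

**Proof of (a).** Pad the data to $mM^2$ points. Index them by a *group* $g=(i,j)\in\{0,\dots,M-1\}^2$ and a *position* $r\in\{0,\dots,m-1\}$.

*Step 1: encoding.* Apply Lemma 1 to the last $q$ coordinates of the samples in each group. Rescale all entries of all vectors $\rho(g)$ into $[0,1)$ by one common invertible affine map.

For $8\le\ell\le L-1$ and $0\le s<a_{\ell-1}a_\ell$, form a number $v_{\ell,s}(g)\in[0,1)$ from $L-1-\ell$ shared digits, with one entry of $\rho(g)$ as its tail. By the definitions of $p$ and $h_0$, these numbers hold all the shared information. Use the same layout in every group.

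Each latent coordinate has $L-1$ digits and a tail. The tails hold the first $S$ data coordinates, as in (b). The first three digits of the first coordinate hold the bits of $i,j,r$. These fit because
$$2\lceil\log_2M\rceil+\lceil\log_2m\rceil\le\log_2(8mM^2)\le3\log_2b .$$
The other $h_1$ digits are the sample's private digits.

*Step 2: addresses.* Layers $1,\dots,L-1$ take digit steps on the latent coordinates. In particular, the bits of $i,j,r$ are available after layer 3.

Set $(i_\ell,j_\ell)=(i,j)$ for even $\ell$, and $(i_\ell,j_\ell)=(j,i)$ for odd $\ell$. For $7\le\ell\le L-1$, define the *block*, *slot* and *key* of $g$ by
$$\beta_\ell(g)=\lfloor i_\ell/a_{\ell-1}\rfloor,\qquad s_\ell(g)=a_\ell\,(i_\ell\bmod a_{\ell-1})+(j_\ell\bmod a_\ell),\qquad\kappa_\ell(g)=(\beta_\ell(g),s_\ell(g)).$$
The key $\kappa_\ell(g)$ determines $i_\ell$ and $j_\ell\bmod a_\ell$. Thus, for $\ell\ge8$, the key $\kappa_{\ell-1}(g)$ determines $j_\ell$ and $i_\ell\bmod a_{\ell-1}$. Together with $\beta_\ell(g)$, it determines $g$. Consequently,
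$$\text{distinct groups with the same block }\beta_\ell\text{ have distinct keys }\kappa_{\ell-1}.\tag{6}$$

Since $M\le b^2$, the numbers $i/(a_\ell b^2)$ and $j/(a_\ell b^2)$ lie in $[0,1)$. In layers 4 and 5, take two digit steps on each of them. This gives the bits of all the quotients $\lfloor i/a_\ell\rfloor$ and $\lfloor j/a_\ell\rfloor$. The remainders and slots are then available as affine combinations.

In layer 6, take one digit step on each $s_\ell(g)/b$, which is allowed because $s_\ell(g)<A^2\le b$. This gives all indicators $\mathbf 1[s_\ell(g)=s]$ for $0\le s<a_{\ell-1}a_\ell$. Carry the extracted digits, the address and quotient bits, and these indicators through layer $L-1$.

*Step 3: memory.* For $7\le\ell\le L-1$, layer $\ell$ has one memory unit for each pair $(\beta,s)$ with $0\le\beta<\lceil M/a_{\ell-1}\rceil$ and $0\le s<a_{\ell-1}a_\ell$. There are at most $a_\ell M+A^2$ of them. Define the vector $\tau_\ell(g)$ by
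$$[\tau_\ell(g)]_{\beta,s}=\mathbf 1[s=s_\ell(g)]-2\operatorname{Ham}(\beta,\beta_\ell(g)).$$
It is available after each of the layers $6,\dots,L-1$. Its entry at the key of $g$ is $1$, its other entries in the block of $g$ are $0$, and all remaining entries are at most $-1$. Thus $(\tau_\ell(g))_+$ is the unit vector $\mathbf e_{\kappa_\ell(g)}$.

Let $\eta>0$ be small. Constants in $O(\eta)$ may depend on everything except $\eta$. We construct memory pre-activations $u_\ell(g)$ that depend only on the group and satisfy $u_\ell(g)=\tau_\ell(g)+O(\eta)$. Given such pre-activations, the vector
$$\phi_\ell(g):=\frac{\sigma(u_\ell(g))-\alpha\tau_\ell(g)}{1-\alpha}=\mathbf e_{\kappa_\ell(g)}+O(\eta)\tag{7}$$
is available after layer $\ell$.

Start with $u_7=\tau_7$. For $\ell\ge8$ and each unit $(\beta,s)$, choose a vector $w_{\beta,s}$ such that
$$w_{\beta,s}^{\top}\phi_{\ell-1}(g)=\eta\,v_{\ell,s}(g)\qquad\text{whenever }\beta_\ell(g)=\beta .$$
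To do so, restrict $w_{\beta,s}$ to the coordinates $\kappa_{\ell-1}(g)$ of these groups. By (6) and (7), the system is square with matrix $I+O(\eta)$. For small $\eta$, it has a solution of size $O(\eta)$. Now set
$$[u_\ell(g)]_{\beta,s}=[\tau_\ell(g)]_{\beta,s}+w_{\beta,s}^{\top}\phi_{\ell-1}(g)\qquad\text{for all }g .$$
This is available after layer $\ell-1$, so it is a valid pre-activation. It equals $\tau_\ell(g)+O(\eta)$, which completes the induction. There are finitely many layers and groups, so one sufficiently small $\eta$ works throughout.

Outside the block of $g$, the entries of $u_\ell(g)$ are negative for small $\eta$. Inside it, they equal $\mathbf 1[s=s_\ell(g)]+\eta v_{\ell,s}(g)\ge0$. Therefore
$$\frac{\sum_\beta\sigma([u_\ell(g)]_{\beta,s})-\alpha\sum_\beta[u_\ell(g)]_{\beta,s}}{1-\alpha}=\mathbf 1[s=s_\ell(g)]+\eta\,v_{\ell,s}(g).$$
Use one more unit per slot to carry $\sum_\beta[u_\ell(g)]_{\beta,s}$ through layer $\ell$. Then every $v_{\ell,s}(g)$ is available after layer $\ell$. Layers $\ell+1,\dots,L-1$ extract its digits and tail, carrying the digits already found.

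*Step 4: output.* After layer $L-1$, the first $S$ data coordinates and all arguments of the maps in Lemma 1 are available. For each $0\le r'<m$, form $Y_{r'}\in\mathbb R^d$ from those $S$ coordinates and the value of $F_{r'}$ at those arguments. Let $C$ exceed the absolute values of all their entries on all samples. Layer $L$ uses $2md$ units to compute, coordinatewise,
$$\sum_{r'}\big(Y_{r'}+C-2C\operatorname{Ham}(r',r)\big)_+-C=Y_r .$$
By Lemma 1, this is within $\sqrt q\,\Delta$ of the sample.

*Step 5: widths.* Beyond $a_\ell M$ memory units, a layer $\ell<L$ needs at most the following.

| Purpose | Units |
|---|---|
| At most $S+2LA^2$ digit steps | $6SLA^2b$ |
| At most $(S+p)L$ carried digits | $2SLA^2b$ |
| Address and quotient bits | $3b+4Lb$ |
| Slot indicators, slot sums and extra memory units | $LA^2+2A^2$ |

Here we used $p\le LA^2$ and $L\le b$. The total is below $20SLA^2b$. Unused units receive zero weights. ∎

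### A.4. Proof of Theorem 1

**The error is at most the claimed size.** Let the data be arbitrary points of $\mathbb B$ in an affine subspace of dimension $k>S$, and put $q=k-S$. We show that, uniformly in the data,
$$\liminf\Gamma\ge\gamma_k(t),\qquad\text{and eventually }E_N^*=0\text{ if }qt<1.\tag{8}$$

For $t=\infty$, apply Theorem 3(b) with $b=\lfloor W_{\min}/(4S)\rfloor$. Since $\log b\sim\log W$ and $L\to\infty$, this gives (8).

For $t<\infty$, take
$$M=\lfloor W_{\min}/L\rfloor,\qquad a_\ell=\lfloor D_\ell/M\rfloor-1,\qquad m=\lceil N/M^2\rceil,$$
and let $b$ be the largest power of two not exceeding $M/(20SLA^2)$. We have $N=O(LW^2)$. By Definition 1, $M$ and $b$ are $W^{1-o(1)}$, while $A,m,p$ are $W^{o(1)}$. Also
$$D_\ell-2M<a_\ell M\le D_\ell-M .$$
Hence all hypotheses of Theorem 3(a) eventually hold.

Since $M\le D_\ell/L$, we have $a_{\ell-1}a_\ell M^2\sim\pi_\ell$ uniformly for $8\le\ell\le L-1$. The other nine layers contain $o(P)$ parameters, and $M^2=o(P)$. It follows that
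$$\frac{pM^2}P\to1,\qquad\frac{h_0M^2}{LP}\to\theta,\qquad\frac{mM^2}P\to t,\qquad\frac{h_1}L\to S .$$
If $qt<1$, then eventually $mq\le p$ and the error is zero. If $qt\ge1$, the error is still zero whenever $mq\le p$. Along the remaining terms of the sequence,
$$\frac1L\left\lfloor\frac{mh_1+h_0}{mq-p}\right\rfloor\to\gamma_k(t).$$
Since $\log(b/(2p+1))\sim\log W$, this proves (8).

**Parts 1 and 2.** Cover $\mathcal M$ by finitely many Lipschitz graphs over $d$-dimensional planes. This shows that a bounded density gives mass at most $Br^d$ to every ball of radius $r$, for some fixed $B\ge1$.

If $(d-S)t>1$, then $N/((d-S)N-P)$ stays bounded. The right side of (2), divided by $L\log W$, therefore tends to $\gamma_d(t)$. The same limit holds if $B$ varies with $\log B=o(L\log W)$, which we use below. Hence $\Pr(\Gamma<c)\to1$ for every $c>\gamma_d(t)$. Combining this with (8) for $k=d$ proves part 1. Combining it with (8) for $k=D$ proves part 2.

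**Part 3.** We choose the manifold at random. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and zero outside $(-1,2)$. Let the vectors $\xi_{jk}$ be independent and uniform on $[-1,1]^{D-d}$. Define
$$f(s)=\sum_{j\ge1}2^{-(\nu+1)j}\sum_{k=0}^{2^j-1}\xi_{jk}\,\psi(2^js-k).$$
At any point, at most three terms of each level $j$ are nonzero. The series and its first $\nu$ derivatives converge uniformly, so $f\in C^\nu$ and $\|f\|_\infty\le3\sum_{j\ge1}4^{-j}=1$.

Draw independent uniform points $u_n\in[0,1]^d$, let $s_n$ be the first coordinate of $u_n$, and set
$$x_n=D^{-1/2}\big(u_n,f(s_n)\big)\in\mathbb B .$$
For each fixed $f$, these are independent samples from a bounded density on a $d$-dimensional $C^\nu$ graph.

Let $\mathcal A_N$ be the event that $|s_n-s_{n'}|>N^{-3}$ for all distinct $n,n'\le N$. A union bound gives $\Pr(\mathcal A_N)\ge1-1/N$. Choose $j$ with $3N^3\le2^j<6N^3$, and put $k_n=\lfloor2^js_n\rfloor$. On $\mathcal A_N$, the $k_n$ are distinct and
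$$\psi(2^js_{n'}-k_n)=\mathbf 1[n=n'] .$$
Condition on all the $u_n$ and on all coefficients other than the $\xi_{jk_n}$. On $\mathcal A_N$, the vectors $f(s_n)$ are then independent and uniform on cubes of side $2^{1-(\nu+1)j}$. Consequently, the joint law of $(x_1,\dots,x_N)$, averaged over $f$ and restricted to $\mathcal A_N$, has Lebesgue density at most $H_N^N$ on $\mathbb B^N$, where
$$H_N=D^{D/2}(6N^3)^{(\nu+1)D}.$$

Apply Theorem 2 to $H_N$ times Lebesgue measure on $\mathbb B$, with $D$ in place of $d$ and $B=2^DH_N$. An architecture with $P<(D-S)N$ has hidden widths summing to less than $DN$, so there are at most $2^{DN}$ such architectures. Let $\delta_N(f)$ be the probability, given $f$, that $\mathcal A_N$ holds and (2) fails for at least one of them. Then
$$\mathbb E\,\delta_N(f)\le2^{DN}e^{-(D+1)N}\le e^{-N}.$$
Thus $\sum_N\delta_N(f)<\infty$ for almost every $f$. Fix one such $f$. For this manifold, (2) holds in dimension $D$, for all these architectures at once, with probability at least $1-1/N-\delta_N(f)$, which tends to $1$.

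Along any wide and deep sequence with $t<\infty$, we have $\log B=O(\log W)=o(L\log W)$. The limit computed for parts 1 and 2 therefore gives $\Pr(\Gamma<c)\to1$ for every $c>\gamma_D(t)$. Together with (8) for $k=D$, this proves part 3. ∎
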